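\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\s}{\mathsf s}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Gaussian limit for $\mathrm{Sine}_\beta$ processes]{Gaussian limit for $\mathrm{Sine}_\beta$ processes:\\ a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and sufficient condition for the central limit theorem for linear statistics of the $\Sine_\beta$ process, for every $\beta>0$. The test functions may be any bounded, compactly supported Borel functions whose supremum norms are negligible compared with the standard deviations. For $\beta\le4$, and so for the Pfaffian $\Sine_1$ and $\Sine_4$ processes, the condition is empty. In particular, the numbers of points in bounded Borel sets are then asymptotically normal whenever their variances diverge. For every $\beta>4$ this fails for certain finite unions of intervals.
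\end{abstract}

\maketitle

\section{Introduction}

For a determinantal point process with a Hermitian kernel, the number of points in a set is asymptotically normal as soon as its variance diverges. This is the theorem of Costin and Lebowitz \cite{CL} and Soshnikov \cite{So1}, which Soshnikov extended to linear statistics in \cite{So2}. It requires no regularity of the sets or of the test functions.

The bulk limits of the orthogonal and symplectic ensembles are Pfaffian, and the determinantal argument does not apply to them. Wang and Xu \cite{WX} proved a central limit theorem (CLT) for these two processes when the test functions are dilates of a fixed step function. Their method rests on commutators of bounded rank, and the rank grows with the number of steps. This leaves the question whether the Pfaffian sine processes obey the CLT for arbitrary sets and test functions. We show that they do, and that the symplectic process is the last member of the $\Sine_\beta$ family which does.

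We first fix notation. Let $\beta>0$. The circular $\beta$-ensemble consists of $N$ points of $\R/2\pi N\Z$ with joint density proportional to
\begin{equation}\label{cbe}
\prod_{i<j}\Big|\sin\frac{x_i-x_j}{2N}\Big|^\beta .
\end{equation}
As $N\to\infty$ it converges in law to a stationary point process $\xi$ on $\R$ of intensity $1/2\pi$, the $\Sine_\beta$ process \cite{KS,VV}. This process is determinantal for $\beta=2$. For $\beta=1,4$ it is, up to a dilation, the Pfaffian process studied in \cite{WX}. For a bounded, compactly supported Borel function $f:\R\to\R$ put
\[
S_f=\sum_{x\in\xi}f(x),\qquad \bar S_f=S_f-\E S_f,\qquad \sigma(f)^2=\Var S_f .
\]

Several CLTs are known for general $\beta$. Kritchevski, Valk\'o and Vir\'ag \cite{KVV} treated the number of points in a long interval. Nikeghbali \cite{Ni} recently showed that this number is distributed as a sum of independent Bernoulli variables. Lebl\'e \cite{Le} and Lambert \cite{La} treated dilates of a fixed smooth function, and Gorbunov \cite{Go} reached Sobolev regularity $1/2$ for $\beta\le2$. For Pfaffian processes, besides \cite{WX}, there is Kargin's CLT for kernels of finite rank with spectrum in $[0,1]$ \cite{Ka}. When $\beta=1$, counts in general sets can also be handled through Purbhoo's stability theorem \cite{Pu}; compare \cite{Ni}. No Bernoulli representation for general sets is possible when $\beta=4$ (Remark \ref{rem}).

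General test functions can resonate with the mean spacing $2\pi$. According to the expansion of Haldane \cite{Ha} and Forrester \cite[Chapter 13]{Fo}, the pair correlation contains terms $|x|^{-4m^2/\beta}\cos mx$; the leading asymptotics were proved by Assiotis \cite{As}. We do not use this expansion, but it explains the exponent in the following definition.

\begin{definition}
For an integer $m$ with $1\le m<\sqrt\beta/2$, the \emph{$m$-th resonance} of $f$ is
\[
\mathcal R_m(f)=\sup_I\ |I|^{-2m^2/\beta}\,\Big|\int_I f(x)e^{imx}\,dx\Big|,
\]
where $I$ runs over bounded intervals.
\end{definition}

Our main result says that resonances are the only obstruction to the CLT.

\begin{theorem}\label{main}
Fix $\beta>0$. Let $f_n:\R\to\R$ be bounded, compactly supported Borel functions with $\sigma(f_n)>0$ and $\|f_n\|_\infty=o(\sigma(f_n))$. Then $\bar S_{f_n}/\sigma(f_n)$ converges in distribution to $N(0,1)$ if and only if
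\begin{equation}\label{cond}
\mathcal R_m(f_n)=o(\sigma(f_n))\quad\text{for every integer $m$ with }1\le m<\sqrt\beta/2 .
\end{equation}
In particular, the convergence always holds when $\beta\le4$.
\end{theorem}

For counting statistics and step functions this gives a sharp threshold. We write $\#_E$ for the number of points in $E$.

\begin{theorem}\label{sets}
\begin{itemize}
\item[(i)] Let $0<\beta\le4$. If $E_n$ are bounded Borel sets and $\Var\#_{E_n}\to\infty$, then $(\#_{E_n}-\E\#_{E_n})/\sqrt{\Var\#_{E_n}}$ converges in distribution to $N(0,1)$.
\item[(ii)] Let $\beta>4$, and let $f_n$ be a real linear combination of the indicators of $N_n$ disjoint bounded intervals, with $\sigma(f_n)>0$. If $N_n^{1-2/\beta}\|f_n\|_\infty=o(\sigma(f_n))$, then $\bar S_{f_n}/\sigma(f_n)$ converges in distribution to $N(0,1)$.
\item[(iii)] Let $\beta>4$ and $E_n=\bigcup_{j=0}^{n-1}[2\pi j,2\pi j+\pi]$. Then $\Var\#_{E_n}\asymp n^{2-4/\beta}$, and the conclusion of \textup{(i)} fails.
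\end{itemize}
\end{theorem}

The proof does not use a kernel. We realize $\Sine_\beta$ as a function of one Brownian motion, in a way that commutes with translations and dilations. Up to a small error and an asymptotically independent Gaussian term, a linear statistic is then a superposition of local polynomials of the noise, weighted by wavelet coefficients of the test function. Under \eqref{cond} these coefficients are uniformly small, and the higher cumulants vanish in the limit. If \eqref{cond} fails, the limit has an independent summand built from imaginary multiplicative chaos \cite{JSW}. We show that this summand has thinner tails than any nondegenerate Gaussian variable.

Several ingredients are borrowed. The system \eqref{ode} appears in Qu and Valk\'o \cite[Lemma 8]{QV}. The identification of the chaos by conditional expectations follows the idea of Chhaibi and Najnudel \cite{CN} for real chaos on the circle. We also use integration by parts as in \cite{Jo}, the diagram method of \cite{BM}, and a modified energy of the kind used in hypocoercivity \cite{Vi}.

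Theorem \ref{main} is proved in Section \ref{sec2}. Section \ref{sec3} applies it to Borel sets and step functions.

\section{Proof of Theorem \ref{main}}\label{sec2}

Throughout,
\[
\kappa=\frac2\beta,\qquad \gamma_m=\kappa m^2,\qquad \hat f(k)=\int f(x)e^{ikx}dx,\qquad
\omega_m(u)=\int_{\min(|u|,1/2)}^1t^{2\gamma_m-2}dt .
\]
Near $u=0$, the weight $\omega_m$ is comparable to $|u|^{2\gamma_m-1}$, $\log(1/|u|)$ or $1$, according as $\gamma_m$ is less than, equal to or greater than $1/2$. The indices in \eqref{cond} are the $m\ge1$ with $\gamma_m<1/2$. We write $\Delta a_n=a_{n+1}-2a_n+a_{n-1}$. Constants may depend on $\beta$ and on parameters that have been fixed.

\subsection{The phase field}

We use the following description of $\Sine_\beta$, from \cite{KS}; see also \cite[Proposition 7 and (23)]{QV} with $\delta=0$ and $t=e^{\beta u/4}$. Let $Z$ be a complex Brownian motion with independent standard real and imaginary parts. The system
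\[
d\alpha_t(x)=x\,dt+\sqrt{2\kappa/t}\,\im\big((e^{i\alpha_t(x)}-1)\,dZ_t\big),\qquad \alpha_{0+}(x)=0,
\]
has a unique strong solution, which is continuous and strictly increasing in $x$. If $\theta$ is uniform on $[0,2\pi)$ and independent of $Z$, then $\{x:\theta+\alpha_1(x)\in2\pi\Z\}$ is the $\Sine_\beta$ process.

For $t>0$ set
\[
\theta_t=\theta+\int_1^t\sqrt{2\kappa/s}\,\im dZ_s,\qquad dW_t=e^{-i\theta_t}dZ_t,\qquad h_t(x)=\theta_t+\alpha_t(x)-tx .
\]
Each $e^{i\theta_t}$ is uniform and independent of $Z$. Hence $Z$ and $W$ are Brownian motions for the filtration $\F_t$ generated by $e^{i\theta_t}$ and $(Z_s)_{s\le t}$. We have
\begin{equation}\label{sde}
dh_t(x)=\sqrt{2\kappa/t}\,\im\big(e^{ih_t(x)+itx}dW_t\big),
\end{equation}
so $t^{\gamma_m}e^{imh_t(x)}$ is a martingale for every $m\in\Z$. Only $e^{ih}$ and increments of $h$ will be used. Rotating $\theta$ by an angle $a$ preserves the law, and multiplies $e^{ih}$ by $e^{ia}$ and $W$ by $e^{-ia}$.

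Write $W(\psi)=\int\psi\,dW$. For $x\in\R$ and $t>0$, let $U_{x,t}$ be the operator on functionals of $W$ given by the measure preserving substitution
\[
W(\psi)\longmapsto W(\psi_{x,t}),\qquad \psi_{x,t}(s)=t^{-1/2}\psi(s/t)e^{isx}.
\]
Then $U_{x,t}U_{x',t'}=U_{x+x'/t,\,tt'}$.

\begin{lemma}\label{factor}
The variable $B=e^{ih_1(0)}$ is a functional of $(W_s)_{s\le1}$, and $e^{ih_t(x)}=U_{x,t}B$. Hence $\F_t$ is, up to null sets, the filtration of $W$.
\end{lemma}

\begin{proof}
Consider two solutions on $[s,1]$ of $dy=\sqrt{2\kappa/t}\,\im(e^{iy}dW)$. Their difference modulo $2\pi$ is a martingale $D$ with values in $[0,2\pi]$ and $d\langle D\rangle=8\kappa\sin^2(D/2)\,dt/t$. Thus $e(t)=\E[D_t(2\pi-D_t)]$ satisfies $te'\le-ce^2$, which gives $e(1)\le C/\log(1/s)$. So if $y^{(s)}$ starts from $0$ at time $s$, then $\exp(iy^{(s)}_1)$ converges in probability, as $s\to0$, to $\exp(iy_1)$ for every solution $y$ on $(0,1]$. By \eqref{sde}, $u\mapsto h_{tu}(x)$ is such a solution for the transformed Brownian motion.
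\end{proof}

For $\Theta\in L^2(\mathbb P)$ define its spectral measure $\nu_\Theta$ by $\E[(U_{x,1}\Theta)\bar\Theta]=\int e^{ixv}\nu_\Theta(dv)$. For integrable $F$,
\begin{equation}\label{spec}
\E\Big|\int F(x)\,U_{x,t}\Theta\,dx\Big|^2=\int|\hat F(tv)|^2\,\nu_\Theta(dv).
\end{equation}

To compute these measures, let $(X_u)_{u\ge0}$ be the Markov chain on $\{0,1,2,\dots\}$ which jumps from $n$ to each of $n\pm1$ at rate $\gamma_n$. It is a nonnegative local martingale, absorbed at $0$ after finitely many jumps. For the chain started at $n$, let
\[
Y_n=\int_0^\infty e^{-u}X_u\,du,\qquad T_n(y)=\mathbb P(Y_n>y).
\]
Then $\E Y_n\le n$. Put $Y_{-n}=-Y_n$, and for $m\in\Z$,
\[
V_m=Y_{m+1}-m,\qquad \vartheta_m(u)=|u|^{2\gamma_m-1}\,\E\big[|V_m|^{-2\gamma_m};\ V_m/u\ge1\big].
\]
The function $\vartheta_m$ is the density on $u\ne0$ of the measure $\int_0^1t^{2\gamma_m-1}\mathrm{Law}(tV_m)\,dt$.

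\begin{lemma}\label{dual}
\begin{itemize}
\item[(i)] For $n\in\Z$, the spectral measure of $B^n$ is the law of $Y_n-n$.
\item[(ii)] For $n\ge1$, $Y_n$ has a density $p_n$ on $(0,\infty)$, and
\begin{equation}\label{pn}
(y-n)p_n(y)=\gamma_n\Delta T_n(y),\qquad p_n(n+u)=\gamma_n\big(\vartheta_n(u)+\vartheta_{-n}(-u)\big).
\end{equation}
\item[(iii)] We have $V_{-1}=1$. For $m\ne-1$, $V_m$ has a density $q_m$ which is bounded on $[-\frac12,\frac12]$ and continuous outside $\{1,-m\}$.
\item[(iv)] Let $n\ge1$. Then $p_n(n+u)\ge c\,\omega_n(u)$ for $|u|\le\frac14$. If $0<a\le\gamma_n$ and $a<\frac12$, then $p_n(n+u)\le C|u|^{2a-1}$ for all $u\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{factor}, $\E e^{in\alpha_t(x)}=a_n(tx)$ depends only on $tx$. It\^o's formula gives
\begin{equation}\label{ode}
\lambda a_n'(\lambda)=in\lambda a_n(\lambda)+\gamma_n\Delta a_n(\lambda),\qquad a_0=1 .
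\end{equation}
Hence $a_{X_u}(\lambda e^{-u})\exp(i\lambda\int_0^ue^{-v}X_v\,dv)$ is a bounded martingale. Letting $u\to\infty$ yields $a_n(\lambda)=\E e^{i\lambda Y_n}$, which is (i).

Given the sequence of jumps and all holding times but the last, $Y_n$ is a smooth function of the last holding time with positive derivative. So it has a density. By \eqref{ode} and Fourier inversion, $\E[(Y_n-n)\varphi'(Y_n)]=\gamma_n\int\varphi'\Delta T_n$ for $\varphi\in C_c^\infty(0,\infty)$. The two sides of the first identity in \eqref{pn} therefore differ by a constant, which is zero because both are integrable. This identity implies (iii). Conditioning on the first jump shows that $Y_n-n$ has the law of $\tau(Y_{n\pm1}-n)$, with an independent fair sign and an independent $\tau$ of density $2\gamma_nt^{2\gamma_n-1}$ on $(0,1)$. This is the second identity.

Since $\mathbb P(Y_{n-1}\le y)>0$ for $y>0$, the second identity shows that $p_n>0$ on $(0,n)$. Hence $q_n\ge c$ on $[-\frac12,\frac12]$ for $n\ge1$, and $\vartheta_n(u)\ge c\int_{2|u|}^1t^{2\gamma_n-2}dt$. Finally, $\vartheta_{\pm n}(u)\le|u|^{2a-1}\E|V_{\pm n}|^{-2a}$, and the expectation is finite by (iii).
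\end{proof}

\subsection{The variance}

For $m\in\Z$ define
\[
I_m(F)=\int_0^1t^{\gamma_m-1/2}\Big(\int F(x)e^{itx}e^{i(m+1)h_t(x)}dx\Big)dW_t .
\]

\begin{proposition}\label{expand}
Let $f\in C_c^\infty(\R)$ be real and $F_m(x)=f'(x)e^{imx}$. Then $\bar S_f$ is the orthogonal sum of the variables
\[
S_f^{(0)}=-\frac1{2\pi}\int f'h_1,\qquad S_f^{(m)}=-\frac1\pi\re\Big(\frac1{im}\int F_m\,e^{imh_1}\Big),\quad m\ge1 .
\]
They satisfy
\[
S_f^{(m)}=-\frac{\sqrt{2\kappa}}{2\pi}\sum_{|l|=m}\im I_l(F_l),\qquad \E\big(S_f^{(m)}\big)^2=\frac1{4\pi^2}\int|\hat f|^2\s_m ,
\]
where $\s_0(k)=\kappa|k|T_1(|k|)$ and $\s_m(k)=k^2p_m(|k|)/m^2$. Moreover, for $M\ge0$,
\begin{equation}\label{tail}
\sum_{m>M}\s_m(k)\le\frac{4\kappa k^2}{M+1}\qquad\text{if }|k|\le\frac{M+1}2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $S_f=-\int f'(x)\lfloor(x+h_1(x))/2\pi\rfloor dx$. Insert the boundedly convergent series $2\pi\lfloor y/2\pi\rfloor=y-\pi+\sum_{m\ne0}e^{imy}/(im)$ to get the decomposition. Next use \eqref{sde} and
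\[
\int f'h_1=\int_0^1\!\!\int f'(x)\,dh_t(x)\,dx,\qquad \frac{e^{imh_1(x)}}{im}=\int_0^1t^{\gamma_m}e^{imh_t(x)}dh_t(x).
\]
The sum of $e^{il(x+h_t(x))}$ over $|l|=m$ is real, so it can be moved inside the imaginary part. This gives the formula in terms of $I_l$.

We have $\E[I_lI_{l'}]=0$ for all $l,l'$, and $\E[I_l\bar I_{l'}]=0$ for $l\ne l'$ by rotation of $\theta$. By \eqref{spec} and Lemma \ref{dual}(i),
\[
\E|I_l(F_l)|^2=2\int k^2|\hat f(k)|^2\vartheta_l(k-l)\,dk .
\]
Since $|\hat f|$ is even, \eqref{pn} gives the variances. For $m>M$ and $0<k\le(M+1)/2$, \eqref{pn} also gives $0\le p_m(k)/m^2\le-2\kappa\Delta T_m(k)/(M+1)$. The sum of $-\Delta T_m(k)$ telescopes and is at most $2$.
\end{proof}

Thus, with the locally integrable function $\s=\sum_{m\ge0}\s_m$,
\begin{equation}\label{var}
\sigma(f)^2=\frac1{4\pi^2}\int|\hat f(k)|^2\s(k)\,dk .
\end{equation}

\begin{lemma}\label{infty}
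After a change on a null set, $\s(k)\to1$ as $|k|\to\infty$.
\end{lemma}

\begin{proof}
We first show that for some $M$,
\begin{equation}\label{asum}
\sum_{n\ge M-1}|a_n(\lambda)|=O(\lambda^{-2}),\qquad\lambda\to+\infty .
\end{equation}
The functions $b_n=e^{-in\lambda}a_n$ satisfy
\[
(\lambda^{2\gamma_n}b_n)'=\gamma_n\lambda^{2\gamma_n-1}(e^{i\lambda}b_{n+1}+e^{-i\lambda}b_{n-1}).
\]
If $b_j=O(\lambda^{-r})$ for $|j-n|\le2$, then $b_{n\pm1}'=O(\lambda^{-r-1})$. An integration by parts gives $b_n=O(\lambda^{-r-1})$, provided $2\gamma_n>r+1$. Taking $r=0$ and $r=1$, we get $a_n=O(\lambda^{-2})$ for each sufficiently large $n$.

To sum over $n$ we use an energy estimate. The law of $\alpha_\lambda(1)$ modulo $2\pi$ solves
\[
\partial_\lambda\rho=-\partial_\alpha\rho+\frac{4\kappa}\lambda\,\partial_\alpha^2\big(\sin^2(\alpha/2)\rho\big).
\]
The bracket of the drift field with $\sin(\alpha/2)\partial_\alpha$ is a nonzero multiple of $\partial_\alpha$ at $\alpha=0$. By H\"ormander's theorem \cite{Ho}, $\rho$ is smooth for $\lambda>0$. So $a_n(\lambda)$ decays faster than every power of $n$, locally uniformly in $\lambda>0$, and the sums below can be differentiated termwise.

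Let $c_n=na_n1_{n>M}$, $\nabla c_n=c_{n+1}-c_n$ and $\mathcal E=\sum_{n\ge M}n^2|\nabla c_n|^2$. For $n>M$,
\[
c_n'=inc_n+\frac\kappa\lambda(\mathcal Dc)_n+O(\lambda^{-3})1_{n=M+1},\qquad (\mathcal Dc)_n=n^3\Delta(c_n/n).
\]
For $d$ supported in $n>M$, summation by parts gives, with absolute constants,
\[
\langle\mathcal Dc,d\rangle=-\sum_{n\ge M}\big(n\nabla c_n+O(|c_{n+1}|)\big)\overline{\big(n\nabla d_n+O(|d_{n+1}|)\big)} .
\]
Hence $2\re\langle\mathcal Dc,c\rangle\le-\mathcal E+C_0\|c\|^2$, where $\|\cdot\|$ is the $\ell^2$ norm and $C_0$ is absolute. Also $|\langle\mathcal Dc,d\rangle|\le C(\mathcal E+\|c\|^2)$ for $d_n=c_{n\pm1}1_{n>M}$. Put $J=\im\sum\bar c_nc_{n+1}$. The terms $inc_n$ contribute $\re\sum\bar c_nc_{n+1}\ge\|c\|^2-\mathcal E/2M^2$ to $J'$. So $\mathcal L=\|c\|^2-AJ/\lambda$ satisfies, for $\lambda\ge1$,
\[
\mathcal L'\le-\frac1\lambda\Big[\Big(\kappa-\frac A{2M^2}\Big)\mathcal E+(A-\kappa C_0)\|c\|^2\Big]+\frac C{\lambda^2}(\mathcal E+\|c\|^2)+\frac C{\lambda^3}\|c\| .
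\]
Take $A=\kappa C_0+7$, and then $M$ large with $M^2\ge A/\kappa$. Since $|J|\le\|c\|^2$, we get $\mathcal L'\le-5\mathcal L/\lambda+C\lambda^{-5}$ for large $\lambda$. Hence $\|c\|^2=O(\lambda^{-4})$, and \eqref{asum} follows from the Cauchy--Schwarz inequality.

Let $Q=\sum_{n>M}a_n/n^2$. Using \eqref{ode} twice and summing by parts,
\[
Q''=-\sum_{n>M}a_n+\frac{i\kappa}\lambda\big((M+1)a_M-Ma_{M+1}\big)+\Big(\frac\kappa\lambda(a_M-a_{M+1})\Big)'=O(\lambda^{-2}).
\]
So the Fourier transform $-2\re Q''$ of $\s_{>}=\sum_{m>M}\s_m$ is integrable on $|\lambda|\ge1$. The function $\s_{\le}=\s-\s_>$ tends to $0$ at infinity, by \eqref{pn} and because $yT_n(y)\to0$.

The process has a locally integrable pair correlation $\rho_2$ \cite[Theorem 1]{QV}, and \eqref{var} says that the Fourier transform of $\s-1$ is $4\pi^2\rho_2-1$. Take $\chi\in C_c^\infty$ equal to $1$ on $[-1,1]$ and write
\[
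\widehat{\s-1}=\chi\,(4\pi^2\rho_2-1)+(1-\chi)\widehat{\s_>}+(1-\chi)\widehat{\s_\le}.
\]
The Riemann--Lebesgue lemma applies to the first two terms. The third is the transform of $\s_\le$ minus its convolution with a Schwartz function, and both of these tend to $0$.
\end{proof}

Since $T_1>0$, Lemmas \ref{dual}(iv) and \ref{infty} give
\begin{equation}\label{lower}
\s\in L^1+L^\infty,\qquad \s(k)\ge c\min(|k|,1),\qquad \s(m+u)\ge c_m\omega_m(u)\quad(m\ne0,\ |u|\le\tfrac14).
\end{equation}
By mollification, \eqref{var} extends to all bounded, compactly supported real $f$. Also $\mathcal R_m(f)\le\|f\|_1^{1-\gamma_m}\|f\|_\infty^{\gamma_m}$. Mollifying each $f_n$ at a small enough scale and normalizing, we may therefore assume from now on that
\begin{equation}\label{standing}
f_n\in C_c^\infty(\R),\qquad\sigma(f_n)=1,\qquad\|f_n\|_\infty\to0 .
\end{equation}
It is enough to argue along subsequences. So we also assume that the probability measures $(4\pi^2)^{-1}|\hat f_n|^2\s\,dk$ converge weakly on $[-\infty,\infty]$. Let $v_\infty$ be the mass of the limit at $\pm\infty$.

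\subsection{High frequencies}

Fix an even probability density $\eta\in C_c^\infty(\R)$. For an integer $K\ge1$, let $f^K$ be the convolution of $f$ with $K\eta(K\cdot)$.

\begin{lemma}\label{high}
For every $\lambda\in\R$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\Big|\E e^{i\lambda\bar S_{f_n}}-e^{-\lambda^2v_\infty/2}\,\E e^{i\lambda\bar S_{f_n^K}}\Big|=0 .
\]
\end{lemma}

\begin{proof}
Put $f=f_n^K$ and $g=f_n-f_n^{K'}$, and let $G\in C_c^\infty$ be the primitive of $g$. We keep $K$ fixed, and $o(1)$ refers to $n\to\infty$ followed by $K'\to\infty$. By \eqref{lower}, Lemma \ref{infty} and the bound $|1-\hat\eta(k)|\le C\min(1,k^2)$,
\[
\|f'\|_2+\|g\|_2\le C,\qquad\|G\|_2\le C/K',\qquad\sigma(g)^2=v_\infty+o(1),\qquad\frac{\|g\|_2^2}{2\pi}=v_\infty+o(1).
\]

We work first in the ensemble \eqref{cbe}, with $N$ large. Its correlation functions satisfy
\begin{equation}\label{rho}
\rho_r^N(x_1,\dots,x_r)\le C_r\prod_{i<j}|x_i-x_j|^\beta
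\end{equation}
uniformly in $N$. This follows from H\"older's inequality and two consequences of the Morris integral \cite[Chapter 4]{Fo}: the partition function for normalized arc length and chordal distance on the unit circle is $\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$, and $\E\prod_j|1-e^{ix_j/N}|^{r\beta}=O(N^{r^2\beta/2})$. In particular, moments of smooth compactly supported linear statistics converge as $N\to\infty$. Write $\rho_2^N(r)$ for the pair correlation at distance $r$. By the Cauchy--Schwarz inequality, its integrals over unit intervals are uniformly bounded.

Let $\phi(r)=\frac\beta{2N}\cot\frac r{2N}$, $\Phi_j=\sum_{i\ne j}\phi(x_j-x_i)$ and $A_c=\sum_jc(x_j)\Phi_j$. For smooth $c$ and $\Lambda$, integration by parts gives
\begin{equation}\label{ibp}
\E\Big[(S_{c'}+A_c)\Lambda+\sum_jc(x_j)\partial_j\Lambda\Big]=0 .
\end{equation}
We need two bounds on $A_c$.

First, $\E|A_c|\le C\|c\|_1$. To see this, split $\phi$ smoothly into a part supported in $[-1,1]$ and a part whose derivative is $O((1+r^2)^{-1})$ for $|r|\le\pi N$. Accordingly $\Phi_1=\Phi^{\rm near}+\Phi^{\rm far}$. By \eqref{rho}, $\E|\Phi^{\rm near}|\le C$. Moreover,
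\[
\E[\Phi_1\arctan\Phi^{\rm far}]=-\E[\partial_1\arctan\Phi^{\rm far}]=O(1).
\]
Hence $\E|\Phi_1|\le C$, and the bound follows from rotation invariance.

Second, use \eqref{ibp} with $c=G$, first for $\Lambda=S_g$ and then for $\Lambda=S_g+A_G$. The latter is smooth, because $A_G=\sum_{i<j}(G(x_i)-G(x_j))\phi(x_i-x_j)$. Since $\E S_{Gg'}=-\E S_{g^2}$ and $\E A_{Gg}=0$, we obtain
\[
\E[(S_g+A_G)S_g]=\E S_{g^2},\qquad\E(S_g+A_G)^2=\E S_{g^2}+\mathcal H,
\]
where
\[
\mathcal H=\E\sum_{i<j}(G(x_i)-G(x_j))^2|\phi'(x_i-x_j)|\le C\int_{-\pi N}^{\pi N}\rho^N_2(r)\min\Big(\|g\|_2^2,\frac{\|G\|_2^2}{r^2}\Big)dr\le\frac C{K'} .
\]
Thus $\E A_G^2=\mathcal H+\E S_g^2-\E S_{g^2}$. As $\int g=0$, it follows that $\limsup_N\E A_G^2=o(1)$.

For $|\lambda'|\le|\lambda|$ take $\Lambda=\exp(i\lambda\bar S_f+i\lambda'S_g)$ and $c=Ge^{-i\lambda'g}$ in \eqref{ibp}. The terms containing $g'$ cancel, and we are left with
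\[
\E\big[\big(S_{g\exp(-i\lambda'g)}+i\lambda S_{cf'}+A_G+A_{c-G}\big)\Lambda\big]=0 .
\]
Here $\|cf'\|_1+\|c-G\|_1\le C/K'$, and $\|ge^{-i\lambda'g}-g+i\lambda'g^2\|_1\le C\|g\|_\infty$. Letting $N\to\infty$, we get $\E[S_g\Lambda]=i\lambda'\E[S_{g^2}\Lambda]+o(1)$ for the $\Sine_\beta$ process, uniformly in $\lambda'$.

Since $\|g^2\|_1\le C$, $\|g^2\|_2\to0$ and $\s\in L^1+L^\infty$, we have $\sigma(g^2)=o(1)$. Therefore $\partial_{\lambda'}\E\Lambda=-\lambda'v_\infty\E\Lambda+o(1)$, and
\[
\E e^{i\lambda\bar S_{f+g}}=e^{-\lambda^2v_\infty/2}\,\E e^{i\lambda\bar S_f}+o(1).
\]
Finally, $\sigma(f_n-f-g)=\sigma(f_n^{K'}-f_n^K)$ tends to $0$ when $n$, $K'$ and $K$ tend to infinity in this order.
\end{proof}

\subsection{Approximation by polynomials of the noise}

Give $\Gamma=\R\times\Z$ the product of Lebesgue measure and counting measure. For $\zeta=(x,j)\in\Gamma$ put $U_\zeta=U_{2^jx,\,2^{-j}}$, and write
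\[
\Theta[w]=\int_\Gamma w(\zeta)\,U_\zeta\Theta\,d\zeta .
\]
Call a random variable \emph{elementary} if it is a centred polynomial in finitely many of the variables $W(\psi)$ and $\overline{W(\psi)}$, with $\psi\in C_c^\infty(0,\infty)$.

\begin{lemma}\label{poly}
For elementary $P$, the map $w\mapsto P[w]$ extends to a bounded operator from $L^2(\Gamma)$ to $L^2(\mathbb P)$. Let $A_n=\re\sum_{l=1}^rP_l[w_{n,l}]$, where the $P_l$ are fixed and elementary, and the $w_{n,l}$ are bounded in $L^2(\Gamma)$. Let $\lambda\in\R$.
\begin{itemize}
\item[(i)] If $\|w_{n,l}\|_\infty\to0$ for every $l$, then $\E e^{i\lambda A_n}-e^{-\lambda^2\Var(A_n)/2}\to0$.
\item[(ii)] If $w_{n,l}\to0$ weakly for every $l$, then $\E[e^{i\lambda A_n}\Lambda]-\E e^{i\lambda A_n}\,\E\Lambda\to0$ for every $\Lambda\in L^2(\mathbb P)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\psi,\psi'$ in a fixed finite set, the covariance of $U_{(x,j)}W(\psi)$ and $U_{(x',j')}W(\psi')$ vanishes unless $|j-j'|\le C$, and is $O((1+|x-2^{j'-j}x'|)^{-2})$. So it is dominated by a bounded symmetric kernel $\mathcal K$ with $\sup_\zeta\int\mathcal K(\zeta,\zeta')d\zeta'<\infty$. By Wick's formula \cite{Ja}, a joint cumulant of $p$ variables $U_{\zeta_a}P_{l_a}$ or their conjugates is a sum over connected diagrams. It is therefore bounded by a constant times
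\[
\sum_{\text{trees on }\{1,\dots,p\}}\ \prod_{\text{edges }ab}\mathcal K(\zeta_a,\zeta_b).
\]
For $p=2$, Schur's test gives the boundedness. For $p\ge3$, bound all but two of the weights by their suprema and use Schur's test again. The $p$-th cumulant of $A_n$ is then at most $C_p\max_l\|w_{n,l}\|_2^2\max_l\|w_{n,l}\|_\infty^{p-2}$. This bound passes from compactly supported weights to general ones, because all $L^p$ norms with $2\le p<\infty$ are equivalent on Gaussian polynomials of bounded degree. This proves (i).

For (ii), shift $W$ by $\int_0^\cdot\psi_0$, where $\psi_0\in C_c^\infty(0,\infty)$. The variable $U_{(x,j)}P$ changes by $O(1_{|j|\le C}(1+|x|)^{-2})$ in $L^2$. So the change in $P[w]$ is a Hilbert--Schmidt operator applied to $w$, and the change in $A_n$ tends to $0$ in $L^2$. By the Cameron--Martin formula, (ii) holds when $\Lambda$ is the density of such a shift. These densities span a dense subspace of $L^2(\mathbb P)$.
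\end{proof}

For fixed $K$, \eqref{tail}, \eqref{lower} and the decay of $\hat\eta$ give
\begin{equation}\label{trunc}
\lim_{M\to\infty}\sup_n\Big\|\sum_{m>M}S^{(m)}_{f_n^K}\Big\|_2=0 .
\end{equation}
So it is enough to approximate one $I_m$ at a time.

\begin{lemma}\label{approx}
Fix $K$, $m\in\Z$ and $\delta>0$, and let $F=(f_n^K)'e^{imx}$. There are an elementary $P$ and a Schwartz function $\varphi$, both independent of $n$, such that the functions
\[
w_n(x,j)=1_{j\ge0}\,2^{-j\gamma_m}\int F(y)\varphi(x-2^{-j}y)\,dy
\]
are bounded in $L^2(\Gamma)$ and $\|I_m(F)-P[w_n]\|_2\le\delta$. If $m=0$ or $\gamma_m\ge\frac12$, then $\|w_n\|_\infty\to0$. For the remaining $m$, $\|w_n\|_\infty\le C\mathcal R_{|m|}(f_n)$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_m$, $\tau_j=2^{-j}$ and $\varphi_j(x)=\tau_j\varphi(\tau_jx)$. By \eqref{lower},
\begin{equation}\label{Fnorm}
\sup_n\int|\hat F|^2\omega_m<\infty .
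\end{equation}
We will take $\hat\varphi$ smooth and compactly supported, with values in $[0,1]$. Then
\[
\|w_n\|_2^2=\frac1{2\pi}\int|\hat F(u)|^2\sum_{j\ge0}\tau_j^{2\gamma-1}\hat\varphi(u/\tau_j)^2du\le C_\varphi\int|\hat F|^2\omega_m .
\]
A change of variables gives
\[
\Theta[w_n]=\sum_{j\ge0}\tau_j^\gamma\int(F*\varphi_j)(x)\,U_{x,\tau_j}\Theta\,dx .
\]

Suppose first that $m=-1$, so that $I_m(F)=\int_0^1t^{\gamma-1/2}\hat F(t)\,dW_t$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1-\eps]$ and to $0$ on $[1,\infty)$. Take $\hat\varphi=1$ on $[0,1]$ and $P=\int t^{\gamma-1/2}(\chi(t)-\chi(2t))\,dW_t$. Then $P[w_n]=\int t^{\gamma-1/2}\chi(t)\hat F(t)\,dW_t$. The squared error is at most $C\int_{-\eps}^0k^2|\hat f_n|^2dk\le C\eps$.

Now let $m\ne-1$. Put $B_t=e^{i(m+1)h_t(0)}$ and $\Xi=\int_{1/2}^1t^{\gamma-1/2}B_t\,dW_t$. Splitting $(0,1]$ into dyadic intervals gives
\[
I_m(F)=\sum_{j\ge0}\tau_j^\gamma\int F(x)\,U_{x,\tau_j}\Xi\,dx .
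\]
For any $\Theta=\int_{1/2}^1C_t\,dW_t$ with $C$ adapted, the terms with different $j$ in such a sum are orthogonal, and
\begin{equation}\label{nuTheta}
\nu_\Theta=2\int_{1/2}^1\nu_{C_t}(\cdot-t)\,dt .
\end{equation}
The spectral density of $B_t$ is $d_t(v)=t^{-1}q_m(1+v/t)$. Consider
\[
\bar q(v)=\int_{1/2}^1d_t(v-t)\,dt=\int_{1/2}^1q_m(v/t)\frac{dt}t,
\]
which equals $\int_v^{2v}q_m(y)\,dy/y$ for $v\ne0$. By Lemma \ref{dual}(iii) and $\E|V_m|<\infty$, we have $\bar q(v)\le C/(1+v^2)$. The same bound holds for the density of $\nu_\Xi$. Moreover $\bar q$ is continuous, except at $v=0$ when $m=0$.

\emph{Choice of $\varphi$.} Let $A\ge1$. If $m\ne0$, take $\hat\varphi=1$ on $[-A,A]$. If $m=0$, take $\hat\varphi=1$ on $\{1/A\le|v|\le A\}$ and $\hat\varphi=0$ near $0$. By \eqref{spec} and summation of geometric series,
\[
\|I_m(F)-\Xi[w_n]\|_2^2\le C\int|\hat F(u)|^2\sum_{j\ge0}\tau_j^{2\gamma-1}\frac{(1-\hat\varphi(u/\tau_j))^2}{1+(u/\tau_j)^2}\,du\le\frac CA\int|\hat F|^2\omega_m .
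\]
Fix $A$ large, and let $\mathcal V$ be the support of $\hat\varphi$. For $\Theta$ as in \eqref{nuTheta}, Plancherel's theorem bounds $\|\Theta[w_n]\|_2^2$ by $2\pi\|w_n\|_2^2$ times the supremum on $\mathcal V$ of the density of $\nu_\Theta$. It remains to pass from $\Xi$ to an elementary variable in steps whose errors have uniformly small spectral density on $\mathcal V$.

\emph{Choice of $P$.} Partition $[\frac12,1]$ into intervals, and let $s=s(t)$ be the left endpoint of the interval containing $t$. Replace $B_t$ by $\E[B_t|\F_s]=(s/t)^{\gamma_{m+1}}B_s$. This conditional expectation commutes with $U_{x,1}$. Hence the spectral density of the error is at most a constant times
\[
\bar q(v)-\int_{1/2}^1(s/t)^{2\gamma_{m+1}}d_s(v-t)\,dt .
\]
Let the mesh tend to $0$, and let $v$ tend to some $v_0\in\mathcal V$. The function $q_m$ is continuous at $v_0/t$ for almost every $t$, so by Fatou's lemma the upper limit of this expression is at most $0$. Since $\mathcal V$ is compact, the error is uniformly small for a fine partition.

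We have now reached a finite sum of terms $B_sW(\psi^0)$, where $\psi^0$ is continuous on the interval starting at $s$ and vanishes elsewhere. Replace $\psi^0$ by a smooth $\psi$ supported inside that interval, with $|\psi|\le|\psi^0|$ and $\psi=\psi^0$ outside a set of small measure. The error has spectral density $2|\psi-\psi^0|^2*d_s$, which is uniformly small because $d_s\in L^1$. Finally, by Lemma \ref{factor}, $B_s$ can be approximated in $L^2$ by a polynomial $P_s$ in variables $W(\psi')$, $\overline{W(\psi')}$ with $\psi'\in C_c^\infty(0,s)$. This last error has spectral density at most $2\|\psi\|_\infty^2\|B_s-P_s\|_2^2$. The sum $P$ of the terms $P_sW(\psi)$ is elementary and has the required property.

\emph{The supremum norm.} An integration by parts gives
\[
w_n(x,j)=-\tau_j^\gamma\int f_n^K(y)e^{imy}\,(im\varphi-\tau_j\varphi')(x-\tau_jy)\,dy .
\]
For $m=0$ this is $O(\|f_n\|_\infty)$. For $0<\gamma<\frac12$, the primitive of $f_n^Ke^{imy}$ vanishing at $x/\tau_j$ is bounded by $\mathcal R_{|m|}(f_n)|y-x/\tau_j|^\gamma$. A second integration by parts gives $|w_n|\le C\mathcal R_{|m|}(f_n)$.

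Let $\gamma\ge\frac12$. The same formula shows that $w_n(\cdot,j)\to0$ uniformly for each $j$. On the other hand, \eqref{Fnorm} and the Cauchy--Schwarz inequality give
\[
|w_n(x,j)|\le C\tau_j^{\gamma-1}\int_{|u|\le C\tau_j}|\hat F(u)|\,du\le C\tau_j^{\gamma-1/2}\,\omega_m(C\tau_j)^{-1/2}.
\]
This tends to $0$ as $j\to\infty$, uniformly in $n$. In the critical case $\gamma=\frac12$, which occurs for $\Sine_4$, the decay comes from the logarithmic singularity of $\omega_m$.
\end{proof}

\subsection{The resonant terms}

In this subsection $m\ge1$ and $\gamma=\gamma_m<\frac12$. Let $\mathcal H_m$ be the homogeneous Sobolev space of complex distributions with $\|g\|_{\mathcal H_m}^2=\int|\hat g(u)|^2|u|^{2\gamma-1}du$. For bounded, compactly supported $g$, the martingale
\[
M^m_t(g)=t^\gamma\int g(y)e^{imh_t(y)}dy
\]
has second moment $\int|\hat g(u)|^2t^{2\gamma-1}p_m(m+u/t)\,du$. By Lemma \ref{dual}(iv) it converges in $L^2$ as $t\to\infty$. Its limit $M^m(g)$ extends linearly to $\mathcal H_m$, with
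\begin{equation}\label{Mnorm}
\|M^m(g)\|_2\asymp\|g\|_{\mathcal H_m}.
\end{equation}
We first identify $M^m$ as an imaginary multiplicative chaos.

\begin{lemma}\label{chaos}
There are a constant $C_m\in(0,\infty)$ and a random function $H$ on the upper half-plane such that, for bounded and compactly supported $g$,
\[
C_mM^m(g)=\lim_{\eps\to0}\mu_\eps(g)\quad\text{in }L^2,\qquad\mu_\eps(g)=\eps^{-\gamma}\int g(y)e^{imH(y+i\eps)}dy .
\]
The increments of $H$ are jointly centred Gaussian, with
\begin{equation}\label{Hcov}
\E\big(H(y+i\eps)-H(y'+i\eps')\big)^2=2\kappa\log\frac{(y-y')^2+(\eps+\eps')^2}{4\eps\eps'} ,
\end{equation}
and each $e^{iH(z)}$ is uniform and independent of them.
\end{lemma}

\begin{proof}
By \eqref{spec} and $Y_1\ge0$, the bounded function $b_t(x)=e^{ih_t(x)+itx}$ almost surely has spectrum in $[0,\infty)$. So its Poisson integral $b_t(z)=\int\mathcal P_zb_t$ is a bounded analytic function of $z=y+i\eps$. Put $r_t=|b_t(z)|^2\le1$. Then $\E r_t=\E e^{-2\eps tY_1}$. Since $\E Y_1\le1$ and $p_1$ is bounded near $0$,
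\begin{equation}\label{rt}
\E(1-r_t)\le2\eps t,\qquad\E r_t\le C/(\eps t).
\end{equation}
From $\E|e^{i\alpha_s(x)}-1|^2\le\min(4,2s|x|)$ we get $\E(h_t(x)-h_t(0))^2\le C\log(1+t|x|)$. Thus $H_t(z)=\int\mathcal P_zh_t$ is well defined, and $dH_t(z)=\sqrt{2\kappa/t}\,\im(b_t(z)dW_t)$. By \eqref{rt} it has a limit $H(z)$ as $t\to\infty$. The last assertion of the lemma holds because $H-\theta$ is a functional of $Z$.

Let $F$ be real, with $\int F=0$ and $\int|F(x)|\log(2+|x|)dx<\infty$. The martingale $\int Fh_t$ has variance $2\kappa\int_0^t\E|\hat F(sY_1)|^2ds/s$, which increases to $2\kappa\int_0^\infty|\hat F(u)|^2du/u$. Taking $F=\mathcal P_z-\mathcal P_{z'}$ gives \eqref{Hcov}.

For Gaussianity we use the theorem of \cite{La,Le}: for real $f\in C_c^\infty$, $\bar S_{f(\cdot/L)}$ converges in law to a centred Gaussian variable as $L\to\infty$. By Proposition \ref{expand}, with $M=0$ in \eqref{tail}, $\bar S_{f(\cdot/L)}-S^{(0)}_{f(\cdot/L)}\to0$ in $L^2$. Also $U_{0,L}S^{(0)}_{f(\cdot/L)}=-(2\pi)^{-1}\int f'h_L$. Hence $\lim_t\int f'h_t$ is Gaussian. Such derivatives $f'$ are dense for the norm $(\int|\hat F|^2du/|u|)^{1/2}$, so the increments of $H$ are jointly Gaussian. Consequently
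\[
\E\big[\mu_\eps(g)\overline{\mu_{\eps'}(g)}\big]=4^\gamma\iint\frac{g(y)\overline{g(y')}\,dy\,dy'}{((y-y')^2+(\eps+\eps')^2)^\gamma},
\]
and $\mu_\eps(g)$ has a limit $\mu(g)$ in $L^2$.

It remains to compute $\E[\mu(g)|\F_s]$. For real $z$, It\^o's formula gives
\[
db_t(z)=(iz-\kappa/t)b_t(z)\,dt+\sqrt{\kappa/2t}\,\big(b_t(z)^2dW_t-d\bar W_t\big).
\]
The kernel $\mathcal P_z(x)(z-\bar z)/(x-\bar z)$ reproduces each of $1$, $b_t$, $b_t^2$ and $xb_t(x)$. Integrating against it extends the equation to $\im z>0$. Write $b_t(z)dW_t=\sqrt{r_t}\,(dW^1_t+i\,dW^2_t)$, with independent real Brownian motions $W^1,W^2$. Then
\[
dr_t=\Big(\frac\kappa t(1-r_t)^2-2\eps r_t\Big)dt-\sqrt{\frac{2\kappa r_t}t}\,(1-r_t)\,dW_t^1,\qquad dH_t(z)=\sqrt{\frac{2\kappa r_t}t}\,dW_t^2 .
\]
By the Yamada--Watanabe theorem, $(r_t)_{t\ge s}$ is a functional of $r_s$ and $W^1$. Integrating out $W^2$, we obtain for $s<1/\eps$
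\begin{align*}
\eps^{-\gamma}\E\big[e^{imH(z)}\big|\F_s\big]&=\eps^{-\gamma}e^{imH_s(z)}\,\E\Big[\exp\Big(-\gamma\int_s^\infty r_t\frac{dt}t\Big)\Big|\F_s\Big]\\
&=s^\gamma e^{imH_s(z)}\exp\Big(-\gamma\int_0^s(1-r_t)\frac{dt}t\Big)\,\E[\mathcal A_z|\F_s],
\end{align*}
where
\[
\mathcal A_z=\exp\Big(\gamma\int_0^{1/\eps}(1-r_t)\frac{dt}t-\gamma\int_{1/\eps}^\infty r_t\frac{dt}t\Big)=U_{y,1/\eps}\mathcal A_i .
\]
For $z=i$, differentiate $\exp(\gamma\int_t^1(1-r_u)du/u)$ in $t$, and note that this exponential is at most $t^{-\gamma}$. This gives $\mathcal A_i\le1+\gamma\int_0^1(1-r_t)t^{-1-\gamma}dt$. By \eqref{rt}, $C_m=\E\mathcal A_i$ is finite and positive. By Blumenthal's zero-one law, $\E[\mathcal A_z|\F_s]=U_{y,1/\eps}\E[\mathcal A_i|\F_{\eps s}]$ tends to $C_m$ in $L^1$ as $\eps\to0$, uniformly in $y$. The other factors converge boundedly in probability to $s^\gamma e^{imh_s(y)}$. Hence $\E[\mu(g)|\F_s]=C_mM_s^m(g)$, and we let $s\to\infty$.
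\end{proof}

The test distributions that arise below have no regularity beyond membership in $\mathcal H_m$. We therefore need a tail bound on this whole space.

\begin{lemma}\label{thin}
For every $g\in\mathcal H_m$, $\log\E\exp(\lambda\re M^m(g))=o(\lambda^2)$ as $\lambda\to+\infty$.
\end{lemma}

\begin{proof}
For a dyadic interval $Q$, let $e_Q$ be the function equal to $\pm|Q|^{\gamma-1}$ on the two halves of $Q$ and to $0$ elsewhere. These Haar functions form a Riesz basis of $\mathcal H_m$. Indeed, a combination $u$ of Haar functions of one length $\ell$ satisfies $\|u\|_{\dot H^a}\le C_a\ell^{-a}\|u\|_2$ for $|a|<\frac12$. So different lengths are almost orthogonal in each of these spaces, and the lower bound follows by duality. We begin with a finite sum $g=\sum a_Qe_Q$.

Let $\mathsf n$ be a real white noise on $\R\times(0,\infty)$, and let $\mathcal P_s$ now denote the Poisson kernel at height $s$. For $R$ larger and $\eps$ smaller than all the lengths $|Q|$ that occur, and for $\eps\le s\le R$, put
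\[
G_s(x)=\sqrt{4\pi\gamma}\int_s^R\!\!\int\mathcal P_{s'}(x-y)\,\mathsf n(dy,ds'),\qquad N_s(g)=s^{-\gamma}\int g\,e^{iG_s}.
\]
As $R\to\infty$, $\E(G_\eps(x)-G_\eps(x'))^2$ tends to $2\gamma\log(1+(x-x')^2/4\eps^2)$. By Lemma \ref{chaos}, $N_\eps(g)$ times an independent uniform phase converges in law to $\mu_\eps(g)$. The bounds below are uniform in $R$, $\eps$ and the phase. By Fatou's lemma they therefore pass to $C_mM^m(g)$.

As $s$ decreases, $N_s(g)$ is a martingale starting from $0$. The bracket of its real part grows at a rate of at most
\begin{equation}\label{rate}
4\pi\gamma\,s^{-2\gamma}\|\mathcal P_s*(ge^{iG_s})\|_2^2 .
\end{equation}
Splitting the martingale at a small scale $s_0$ gives
\[
\log\E e^{\lambda\re N_\eps(g)}\le\lambda s_0^{-\gamma}\|g\|_1+C\lambda^2s_0^{1-2\gamma}\|g\|_2^2 .
\]
This proves the lemma for finite Haar sums. By density, Fatou's lemma and the Cauchy--Schwarz inequality, the general case will follow from the uniform bound
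\begin{equation}\label{subg}
\log\E e^{\re N_\eps(g)}\le C\sum|a_Q|^2 .
\end{equation}

Call $Q$ large if $|a_Q|>c_0$ and small otherwise, where $c_0$ is chosen below. Write
\[
N_\eps(g)=\sum_{Q\text{ large}}N_{|Q|}(a_Qe_Q)+\mathcal M .
\]
Each term of the sum has modulus at most $|a_Q|\le|a_Q|^2/c_0$. The remainder $\mathcal M$ is a stochastic integral. The bracket of $\re\mathcal M$ obeys \eqref{rate} with $g$ replaced by
\[
\sum_{|Q|>s}a_Qe_Q+\sum_{\ell\le s}g_\ell,\qquad g_\ell=\sum_{Q\text{ small},\ |Q|=\ell}a_Qe_Q .
\]
By orthogonality, the intervals with $|Q|>s$ contribute at most
\[
C\int_0^\infty s^{-2\gamma}\sum_{|Q|>s}|a_Q|^2|Q|^{2\gamma-1}ds\le C\sum|a_Q|^2 .
\]
The primitive of $g_\ell$ is bounded pointwise by $\ell|g_\ell|$, and $|\mathcal P_s'|\le\mathcal P_s/s$. Integrating by parts,
\[
\|\mathcal P_s*(g_\ell e^{iG_s})\|_2^2\le C\ell^2\int|g_\ell|^2\big(s^{-2}+G_s'(x)^2\big)dx .
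\]
Sum over dyadic $\ell\le s$ by the Cauchy--Schwarz inequality with weights $(\ell/s)^\gamma$. The $g_\ell$ then contribute at most
\[
C\iint\varpi(x,s)\big(s^{-2}+G_s'(x)^2\big)dx\,ds,\qquad\varpi(x,s)=\sum_{\substack{Q\ni x\text{ small}\\|Q|\le s}}|a_Q|^2\Big(\frac{|Q|}s\Big)^\gamma .
\]
We have $\varpi\le Cc_0^2$, $\iint\varpi s^{-2}\le\sum|a_Q|^2$ and $\E G_s'(x)^2\le Cs^{-2}$. The map $\mathsf n\mapsto G'$ is bounded on $L^2(dx\,ds)$: at frequency $k$ its kernel is dominated by a constant times $|k|e^{-s'|k|}1_{s'>s}$, which has Hilbert--Schmidt norm $\frac12$. So $\iint\varpi\,(G')^2$ is a nonnegative Gaussian quadratic form with operator norm at most $Cc_0^2$ and trace at most $C\sum|a_Q|^2$. For $c_0$ small enough, it follows that
\[
\E e^{\re\mathcal M}\le\big(\E e^{2\langle\re\mathcal M\rangle}\big)^{1/2}\le\exp\Big(C\sum|a_Q|^2\Big).
\]
This proves \eqref{subg}.
\end{proof}

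\subsection{Conclusion}

We can now assemble the two directions, under the normalization \eqref{standing}.

\medskip
\noindent\textbf{The proof of Theorem \ref{main}.}
\emph{Sufficiency.} Assume \eqref{cond} and fix $K$. By Proposition \ref{expand}, \eqref{trunc} and Lemma \ref{approx}, $\bar S_{f_n^K}$ is approximated in $L^2$, uniformly in $n$ and to any accuracy, by sequences to which Lemma \ref{poly}(i) applies. Hence
\[
\E e^{i\lambda\bar S_{f_n^K}}-e^{-\lambda^2\sigma(f_n^K)^2/2}\to0 .
\]
Since $\lim_K\lim_n\sigma(f_n^K)^2=1-v_\infty$, Lemma \ref{high} gives the CLT.

\emph{Necessity.} Suppose that $\bar S_{f_n}$ converges in distribution to $N(0,1)$, but that \eqref{cond} fails for $m=m_0$. We pass to subsequences freely. After translating the $f_n$, there are $\ell_n>0$ with
\begin{equation}\label{bubble}
\Big|\int_0^{\ell_n}f_n(x)e^{im_0x}dx\Big|\ge c\,\ell_n^{\gamma_{m_0}} .
\end{equation}
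Since $\|f_n\|_\infty\to0$, we have $\ell_n\to\infty$. Choose $L_n=2^{j_n}$ so that $\ell_n/L_n$ converges in $[1,2]$. For $1\le m<\sqrt\beta/2$, the functions
\[
L_n^{-\gamma_m}\hat f_n(m+u/L_n)\,1_{|u|\le L_n/4}
\]
are bounded in $L^2(|u|^{2\gamma_m-1}du)$ by \eqref{lower}. We may assume that they converge weakly to $\hat g_m$, with $g_m\in\mathcal H_m$.

We claim that $g_{m_0}\ne0$. Write $m=m_0$ and $\gamma=\gamma_m$. Let $\hat\chi$ be a smooth cutoff supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. The function $(f_n*\chi)e^{imx}$ has spectrum in a fixed compact set not containing $0$, so it has a primitive which is $O(\|f_n\|_\infty)$. The functions $f_n-f_n*\chi$ are bounded in $L^2$. Apply Plancherel's theorem to their part of the integral in \eqref{bubble}. By the Cauchy--Schwarz inequality, the frequencies with $|k-m|>\frac14$ contribute $O(1)$. Those with $A/L_n<|k-m|\le\frac14$ contribute $O(A^{-\gamma}L_n^\gamma)$, by \eqref{lower}. If $g_m=0$, the remaining frequencies contribute $o(L_n^\gamma)$ for each fixed $A$. This contradicts \eqref{bubble} and proves the claim.

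Fix $K$, and consider $U_{0,L_n}\bar S_{f_n^K}$, which has the same law as $\bar S_{f_n^K}$. Note that $U_{0,L_n}P[w]=P[w(\cdot,\cdot+j_n)]$. By Lemma \ref{approx}, the terms $U_{0,L_n}S^{(m)}_{f_n^K}$ with $m=0$ or $\gamma_m\ge\frac12$ tend weakly to $0$ in $L^2(\mathbb P)$. For the other $m$, with $F=(f_n^K)'e^{imx}$,
\[
U_{0,L_n}\int Fe^{imh_1}=\E\big[M^m(g_{m,n})\big|\F_{L_n}\big],\qquad g_{m,n}(y)=L_n^{1-\gamma_m}F(L_ny).
\]
By \eqref{Fnorm}, the $g_{m,n}$ are bounded in $\mathcal H_m$. Their Fourier transforms show that they converge weakly to $-im\hat\eta(m/K)g_m$. Together with \eqref{trunc}, this shows that $U_{0,L_n}\bar S_{f_n^K}$ converges weakly to
\[
X^K=\frac1\pi\sum_{1\le m<\sqrt\beta/2}\hat\eta(m/K)\re M^m(g_m).
\]

Let $R_n^K=U_{0,L_n}\bar S_{f_n^K}-X^K$, so that $\|R_n^K\|_2\le2$. Given $\delta>0$, approximate $U_{0,L_n}\bar S_{f_n^K}$ within $\delta$ in $L^2$ by a sum $\re\sum_lP_l[w_{n,l}]$ as in Lemma \ref{poly}. Along a further subsequence of any subsequence, the $w_{n,l}$ have weak limits $w_l$. Then $X^K$ is within $\delta$ of $\re\sum_lP_l[w_l]$, and $R_n^K$ is within $2\delta$ of $\re\sum_lP_l[w_{n,l}-w_l]$. Lemma \ref{poly}(ii) with $\Lambda=e^{i\lambda X^K}$ now gives
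\[
\E e^{i\lambda\bar S_{f_n^K}}-\E e^{i\lambda X^K}\,\E e^{i\lambda R_n^K}\to0 .
\]
Take limits in law of $R_n^K$ along subsequences, first in $n$ and then in $K$. By Lemma \ref{high}, there is a random variable $R$ such that
\[
e^{-\lambda^2/2}=e^{-\lambda^2v_\infty/2}\,\E e^{i\lambda X}\,\E e^{i\lambda R},\qquad X=\frac1\pi\sum_{1\le m<\sqrt\beta/2}\re M^m(g_m).
\]

By Cram\'er's theorem \cite{Lu}, every independent summand of a Gaussian variable is Gaussian or constant. Rotation of $\theta$ shows that the terms of $X$ are centred and orthogonal, and that $\E(\re M^m(g_m))^2=\frac12\E|M^m(g_m)|^2$. Hence $\Var X>0$, by \eqref{Mnorm} and $g_{m_0}\ne0$. So $X$ is a nondegenerate Gaussian variable. But Lemma \ref{thin} and H\"older's inequality give $\log\E e^{\lambda X}=o(\lambda^2)$, a contradiction. \hfill$\Box$

\section{CLT for Borel sets and step functions}\label{sec3}

We now prove Theorem \ref{sets}. For the sets $E_n=\bigcup_{j=0}^{n-1}[2\pi j,2\pi j+\pi]$ we will use the formula
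\begin{equation}\label{comb}
|\widehat{1_{E_n}}(k)|^2=\frac{4\sin^2(\pi k/2)}{k^2}\cdot\frac{\sin^2(\pi nk)}{\sin^2(\pi k)} .
\end{equation}
This is at least $cn^2$ for $|k-1|\le1/(4n)$. So \eqref{var} and \eqref{lower} give
\begin{equation}\label{comblow}
\Var\#_{E_n}\ge c\,n\,\omega_1\big(1/(4n)\big).
\end{equation}

\subsection{The range $\beta\le4$ and the Pfaffian sine processes}

When $\beta\le4$ there is no integer $m$ with $1\le m<\sqrt\beta/2$. Theorem \ref{main}, applied to indicator functions, is then Theorem \ref{sets}(i). For $\beta=1$ and $\beta=4$, Theorem \ref{main} contains the step function theorem of \cite{WX}, where the supremum norm is fixed and the variance diverges.

\begin{remark}\label{rem}
For $\Sine_4$, \eqref{comblow} gives $\Var\#_{E_n}\ge cn\log n$, whereas $\E\#_{E_n}=n/2$. For large $n$ these counts are therefore not distributed as sums of independent Bernoulli variables. They are nevertheless asymptotically normal.
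\end{remark}

\subsection{The range $\beta>4$}

Here $\kappa<\frac12$, so the first resonance enters \eqref{cond}.

\medskip
\noindent\textbf{The proof of Theorem \ref{sets}(ii) and (iii).}
For $f_n$ as in (ii) and every interval $I$,
\[
\Big|\int_If_n(x)e^{imx}dx\Big|\le\|f_n\|_\infty\min(|I|,2N_n).
\]
Hence $\mathcal R_m(f_n)\le\|f_n\|_\infty(2N_n)^{1-\gamma_m}\le2\|f_n\|_\infty N_n^{1-\kappa}$, and (ii) follows from Theorem \ref{main}.

For (iii), combine Lemma \ref{dual}(iv) with $a=\kappa$, \eqref{tail} and Lemma \ref{infty}. They give $\s(k)\le C\operatorname{dist}(k,\Z)^{2\kappa-1}$. By \eqref{comb},
\[
\Var\#_{E_n}\le C\int_{-1/2}^{1/2}\min(n^2,u^{-2})\,|u|^{2\kappa-1}du\le Cn^{2-2\kappa},
\]
and \eqref{comblow} is the matching lower bound. On the other hand $|\int_{E_n}e^{ix}dx|=2n$, so $\mathcal R_1(1_{E_n})\ge cn^{1-\kappa}$. Thus \eqref{cond} fails, and by Theorem \ref{main} so does the CLT. In particular, $o$ cannot be replaced by $O$ in (ii). \hfill$\Box$

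\end{document}
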